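# A Short Proof for Lifting Gaussian Bayesian Networks with Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parameterized Gaussian Bayesian networks describe many continuous random variables with a few templates indexed by logical variables. Hartwig, Braun, and Möller showed that the joint distribution can be constructed without grounding even if templates share logical variables. They also showed how to answer liftable queries, in which query and evidence range over one common set of instances per logical variable. This paper gives a short proof of both results. We pad every template with the logical variables it lacks, after which all covariance blocks are combinations of commuting projections. The case analysis, the multiplication formula, the recursive block inversion, and the imported inversion lemma of the original proof are then unnecessary. We match the published bound for construction. Our bound for queries is within the published one except for a term cubic in the number of observed templates, a cost that the original algorithm also incurs but its analysis omits.

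## 1 Introduction and Related Work

Probabilistic models of patients, customers, or sensors repeat the same dependencies for many objects. Lifted inference, which goes back to Poole [2003], groups such random variables (randvars) into parameterized randvars (PRVs) indexed by logical variables (logvars) and computes with the groups. For continuous models, Choi et al. [2010] lift variable elimination with pairwise Gaussian potentials. Hartwig and Möller [2020] lift the Gaussian Bayesian networks (GBNs) of Shachter and Kenley [1989], provided that parents and children share no logvars. Hartwig et al. [2021] remove this restriction, and a journal article adds grouped evidence [Hartwig *et al.*, 2024].

**Example 1** (after Hartwig et al. [2021])**.** *The network* $\mathit{Eff}(\mathit{Med})\to\mathit{Dose}(\mathit{Pat},\mathit{Med})\to\mathit{Sev}(\mathit{Pat})$ *links the effectiveness of medicines, the doses given to patients, and the severity of their disease. The first edge overlaps in Med and the second in Pat.*

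With overlaps, the covariance blocks have different shapes, and the existing proof tracks how each logvar enters each product of blocks. We instead treat every PRV as a function of *all* logvars, constant in those it does not have. All blocks then become square, symmetric, and commuting. The enlarged blocks appear only in the proof and are never stored.

The tools are classical. Writing effects as vectors over a full factorial design, averaging them with projections, and orthogonalizing the projections are standard steps in the analysis of variance [Nelder, 1965; Tjur, 1984]. For a single PRV, the resulting inverse is that of Searle and Henderson [1979]. Blocks of the same form occur in permutation-equivariant neural networks, where they are applied by pooling and broadcasting [Hartford *et al.*, 2018; Graham *et al.*, 2019]. We evaluate the posterior mean in that way.

Our contribution is to derive from these tools (i) the lifted joint for arbitrary overlaps and (ii) the answers to liftable queries. Beyond elementary linear algebra, we import only the formula for conditioning a Gaussian vector.

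Section 2 fixes the setting. Section 3 constructs the lifted joint, Section 4 reduces its arithmetic to ordinary matrix arithmetic, and Section 5 answers queries. Section 6 counts operations, and Section 7 works through the example and compares the two proofs.

## 2 Preliminaries and Notations

Let $\mathbb L$ be the set of the $\Lambda$ logvars used in the model, each with a finite nonempty domain $D(L)$. For $A\subseteq\mathbb L$, let $D(A)=\prod_{L\in A}D(L)$, and let $x_A$ be the restriction of a tuple $x$ to $A$. The bracket $[\cdot]$ is 1 if its condition holds and 0 otherwise. We write $\mathbf I$ for an identity matrix, $\mathbf J$ for an all-ones matrix, and $\mathbf H^+$ for the Moore–Penrose inverse of $\mathbf H$.

### 2.1 Parameterized Gaussian Bayesian Networks

**Definition 1.** *A* parameterized GBN *has topologically ordered PRVs $X_1,\dots,X_M$ with logvar sets $\mathbf L_i\subseteq\mathbb L$, means $\eta_i$, variances $\lambda_i>0$, and weights $\beta_{kj}$ for $k<j$, where a missing edge has weight zero. Put $\mathbf L_{ij}=\mathbf L_i\cap\mathbf L_j$. The ground randvars $X_j(b)$, $b\in D(\mathbf L_j)$, satisfy*

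$$X_j(b)-\eta_j=\sum_{k<j}\beta_{kj}\sum_{a\in D(\mathbf L_k)}[a_{\mathbf L_{kj}}=b_{\mathbf L_{kj}}]\,\bigl(X_k(a)-\eta_k\bigr)+\varepsilon_j(b), \tag{1}$$

*where the $\varepsilon_j(b)\sim\mathcal N(0,\lambda_j)$ are independent.*

Thus a ground parent influences a ground child if the two agree on their shared logvars. The ground randvars are jointly Gaussian, and $X_i(a)$ has mean $\eta_i$. We write $\mathbf\Sigma_{ij}(a,b)=\operatorname{Cov}(X_i(a),X_j(b))$ and $S=\max_i|\mathbf L_i|$.

### 2.2 Queries

The next definition spells out the condition in Section 5 of Hartwig et al. [2021].

**Definition 2.** *A query $P(\mathbf Q\mid\mathbf E=\mathbf e)$ is* liftable *if there are nonempty sets $D'(L)\subseteq D(L)$ and sets $\mathcal Q,\mathcal E$ of PRV indices with*

$$\mathbf Q=\{X_i(a): i\in\mathcal Q,\ a\in D'(\mathbf L_i)\},\qquad \mathbf E=\{X_j(b): j\in\mathcal E,\ b\in D'(\mathbf L_j)\}.$$

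The observed values $e_j(b)$ are arbitrary. Let $M_Q=|\mathcal Q|$, $M_E=|\mathcal E|$, $N_Q=|\mathbf Q|$, and $N_E=|\mathbf E|$. We assume $M_Q,M_E\ge1$, since a query without evidence is read off the joint.

We use the following standard fact [Marsaglia, 1964; Eaton, 1983]. Let $(\mathbf Y_{\mathcal Q},\mathbf Y_{\mathcal E})$ be centered and jointly Gaussian with possibly singular covariance $\mathbf\Gamma$. For $\mathbf y$ in the support of $\mathbf Y_{\mathcal E}$, the distribution of $\mathbf Y_{\mathcal Q}$ given $\mathbf Y_{\mathcal E}=\mathbf y$ is

$$\mathcal N\bigl(\mathbf G\mathbf y,\ \mathbf\Gamma_{\mathcal{QQ}}-\mathbf G\,\mathbf\Gamma_{\mathcal{EQ}}\bigr),\qquad \mathbf G=\mathbf\Gamma_{\mathcal{QE}}\,\mathbf\Gamma_{\mathcal{EE}}^{+}. \tag{2}$$

### 2.3 Lifted Representation

**Definition 3.** *A* lifted representation *of $\mathbf\Sigma$ consists of $2^{|\mathbf L_{ij}|}$ numbers $\rho^{ij}_A$ for each pair $i,j$, such that for all $a$ and $b$,*

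$$\mathbf\Sigma_{ij}(a,b)=\sum_{A\subseteq\mathbf L_{ij}}\rho^{ij}_A\,[a_A=b_A]. \tag{3}$$

This is Eq. (14) of Hartwig et al. [2021], read entry by entry. The set $A$ lists the logvars whose Kronecker factor is $\mathbf I$ rather than $\mathbf J$.

## 3 Handling Overlaps by Padding

This section proves the main result of Hartwig et al. [2021]. The operation counts for both of our theorems are verified in Section 6.

**Theorem 1.** *The covariance matrix of every parameterized GBN, with arbitrary overlaps, has a lifted representation. It can be computed with $O(M^3\,2^S)$ arithmetic operations, regardless of the domain sizes.*

### 3.1 Padded PRVs and Averaging Matrices

For each logvar $L$, let $\mathbf U_L=\mathbf J/|D(L)|$, a square matrix of order $|D(L)|$. For $A\subseteq\mathbb L$, define

$$\mathbf P_A=\bigotimes_{L\in\mathbb L}\begin{cases}\mathbf I&\text{if }L\in A,\\ \mathbf U_L&\text{otherwise.}\end{cases}$$

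Its entries are $\mathbf P_A(x,y)=[x_A=y_A]/\nu_A$, where $\nu_A=|D(\mathbb L\setminus A)|$. In words, $\mathbf P_A$ averages over the logvars outside $A$. Since $\mathbf U_L$ is symmetric and $\mathbf U_L^2=\mathbf U_L$, each $\mathbf P_A$ is symmetric and

$$\mathbf P_A\mathbf P_B=\mathbf P_{A\cap B}. \tag{4}$$

The *padded* PRV $\mathbf Y_i$ and its noise $\mathbf Z_i$ are the vectors indexed by $x\in D(\mathbb L)$ with

$$Y_i(x)=X_i(x_{\mathbf L_i})-\eta_i,\qquad Z_i(x)=\varepsilon_i(x_{\mathbf L_i}).$$

The block $\mathbf\Gamma_{ij}=\operatorname{Cov}(\mathbf Y_i,\mathbf Y_j)$ has entries $\mathbf\Sigma_{ij}(x_{\mathbf L_i},y_{\mathbf L_j})$. Hence Eq. (3) is equivalent to

$$\mathbf\Gamma_{ij}=\sum_{A\subseteq\mathbf L_{ij}}\gamma^{ij}_A\,\mathbf P_A,\qquad\gamma^{ij}_A=\nu_A\,\rho^{ij}_A. \tag{5}$$

### 3.2 Constructing the Covariance Matrix

*Proof of Theorem 1.* For $b=x_{\mathbf L_j}$, the inner sum of Eq. (1) runs over $|D(\mathbf L_k\setminus\mathbf L_j)|$ centered parents, and their average is $(\mathbf P_{\mathbf L_j}\mathbf Y_k)(x)$. With $w_{kj}=\beta_{kj}\,|D(\mathbf L_k\setminus\mathbf L_j)|$, the model therefore reads

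$$\mathbf Y_j=\sum_{k<j}w_{kj}\,\mathbf P_{\mathbf L_j}\mathbf Y_k+\mathbf Z_j.$$

The noise $\mathbf Z_j$ is independent of $\mathbf Y_1,\dots,\mathbf Y_{j-1}$ and has covariance $\lambda_j\nu_{\mathbf L_j}\mathbf P_{\mathbf L_j}$. Taking the covariance with $\mathbf Y_i$ for $i\le j$ gives

$$\mathbf\Gamma_{ij}=\Bigl(\sum_{k<j}w_{kj}\,\mathbf\Gamma_{ik}+[i=j]\,\lambda_j\nu_{\mathbf L_j}\mathbf I\Bigr)\mathbf P_{\mathbf L_j}. \tag{6}$$

Process the pairs $i\le j$ by increasing $j$ and, for fixed $j$, by increasing $i$. Each $\mathbf\Gamma_{ik}$ on the right is an earlier block or the transpose of one. By induction, it is a combination of the symmetric matrices $\mathbf P_B$ with $B\subseteq\mathbf L_{ik}$. By Eq. (4), the last factor turns $\mathbf P_B$ into $\mathbf P_{B\cap\mathbf L_j}$, and $B\cap\mathbf L_j\subseteq\mathbf L_{ij}$. The noise term occurs only for $i=j$ and is a multiple of $\mathbf P_{\mathbf L_{jj}}$. So $\mathbf\Gamma_{ij}$ has the form of Eq. (5). ∎

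Equation (6) is also the algorithm. It is the propositional recursion of Shachter and Kenley [1989] on $M$ nodes, followed by intersecting every index set with $\mathbf L_j$.

## 4 Arithmetic Operations on Padded Matrices

Consider block matrices whose block rows and block columns are indexed by sets of PRVs. We call such a matrix *structured* if each block $(i,j)$ has the form of Eq. (5). To compute with structured matrices, define

$$\mathbf F_A=\bigotimes_{L\in\mathbb L}\begin{cases}\mathbf I-\mathbf U_L&\text{if }L\in A,\\ \mathbf U_L&\text{otherwise.}\end{cases}$$

These matrices are symmetric. The identity $\mathbf U_L^2=\mathbf U_L$ gives the first equation below, and expanding the Kronecker products gives the other two:

$$\mathbf F_A\mathbf F_B=[A=B]\,\mathbf F_A,\qquad \mathbf P_C=\sum_{A\subseteq C}\mathbf F_A,\qquad \mathbf F_A=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,\mathbf P_C. \tag{7}$$

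By the last two equations, a matrix is structured if and only if it can be written as $\sum_A\mathbf H_A\otimes\mathbf F_A$ with $\mathbf H_A(i,j)=0$ unless $A\subseteq\mathbf L_{ij}$. The *components* $\mathbf H_A$ have one scalar entry per pair of PRVs. The conversions are

$$\mathbf H_A(i,j)=\sum_{C:\,A\subseteq C\subseteq\mathbf L_{ij}}\gamma^{ij}_C,\qquad \gamma^{ij}_C=\sum_{A:\,C\subseteq A\subseteq\mathbf L_{ij}}(-1)^{|A\setminus C|}\,\mathbf H_A(i,j). \tag{8}$$

**Lemma 1.** *Sums and products (over matching sets of PRVs), transposes, and Moore–Penrose inverses of structured matrices are structured. They are obtained by applying the same operation to each component.*

*Proof.* Sums and transposes act componentwise, and so do products by the first equation in (7). The matrix $\mathbf H^+$ is determined by the conditions that $\mathbf H\mathbf H^+\mathbf H=\mathbf H$, that $\mathbf H^+\mathbf H\mathbf H^+=\mathbf H^+$, and that $\mathbf H\mathbf H^+$ and $\mathbf H^+\mathbf H$ are symmetric. These involve only products and transposes, so

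$$\Bigl(\sum_A\mathbf H_A\otimes\mathbf F_A\Bigr)^{+}=\sum_A\mathbf H_A^{+}\otimes\mathbf F_A.$$

Finally, the condition on $\mathbf H_A$ says that the rows and columns of all PRVs $X_i$ with $A\not\subseteq\mathbf L_i$ are zero. Each of the four operations preserves this. ∎

*Remark.* The lemma also yields the unpadded operations of Hartwig et al. [2021], although we do not need them. Let $\mathbf R$ be block diagonal with blocks $\mathbf R_i(x,a)=[x_{\mathbf L_i}=a]/\sqrt{\nu_{\mathbf L_i}}$. Since $\mathbf R^T\mathbf R=\mathbf I$, the map $\mathbf B\mapsto\mathbf R\mathbf B\mathbf R^T$ respects all four operations. It only pads and rescales each block, so $\mathbf B$ has the form of Eq. (3) exactly if its image is structured.

## 5 Lifted Query Answering

**Theorem 2.** *For every liftable query, the posterior covariance has a lifted representation over the domains $D'(L)$. Given the representation of Theorem 1, it can be computed together with the posterior mean using*

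$$O\bigl((M_Q+M_E)^2\,(M_E\,2^S+3^S)+N_QN_E\bigr) \tag{9}$$

*arithmetic operations. The bound also holds with $2^S(M_QN_E+M_EN_Q)$ in place of $N_QN_E$.*

*Proof.* Keep only the PRVs in $\mathcal Q\cup\mathcal E$ and their logvars, and replace each $D(L)$ by $D'(L)$. Equation (3) holds entry by entry, so it remains true with the same $\rho$. Pad over the new domains, recomputing $\nu_A$ and $\gamma^{ij}_A=\nu_A\rho^{ij}_A$. The resulting covariance $\mathbf\Gamma$ is structured. Let $\mathbf H_A$ be its components.

Padding only repeats entries. Observing $\mathbf E=\mathbf e$ is therefore the same as observing $\mathbf Y_{\mathcal E}=\mathbf y$, where $\mathbf y$ is the centered and padded evidence. This vector lies in the support because all $\lambda_j$ are positive. By Lemma 1, the matrix $\mathbf G$ and the posterior covariance in Eq. (2) are structured, with components

$$\mathbf G_A=(\mathbf H_A)_{\mathcal{QE}}\,\bigl((\mathbf H_A)_{\mathcal{EE}}\bigr)^{+},\qquad \mathbf H^*_A=(\mathbf H_A)_{\mathcal{QQ}}-\mathbf G_A\,(\mathbf H_A)_{\mathcal{EQ}}. \tag{10}$$

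Equations (8) and (5) convert the $\mathbf H^*_A$ into a lifted representation. Likewise, Eq. (8) converts the $\mathbf G_A$ into coefficients with $\mathbf G_{ij}=\sum_{C\subseteq\mathbf L_{ij}}g^{ij}_C\,\mathbf P_C$. Reading off an entry of $\mathbf G\mathbf y$ gives the posterior mean of $X_i(a)$:

$$\mu^*_i(a)=\eta_i+\sum_{j\in\mathcal E}\ \sum_{C\subseteq\mathbf L_{ij}}g^{ij}_C\ \bar e_{j,C}(a_C), \tag{11}$$

where $\bar e_{j,C}(c)$ is the average of $e_j(b)-\eta_j$ over all $b\in D'(\mathbf L_j)$ with $b_C=c$. ∎

## 6 Complexity

We count arithmetic operations on scalars. No padded vector or matrix is ever formed.

### 6.1 Constructing the Lifted Joint

We need $\nu_A$ only for the at most $M2^S$ sets $A$ contained in some $\mathbf L_i$. Computing $\nu_\emptyset$ takes at most $\Lambda\le MS$ multiplications, and each further value takes one division. The weights are $w_{kj}=\beta_{kj}\,\nu_{\mathbf L_{kj}}/\nu_{\mathbf L_k}$.

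For each $i,j,k$ and each $B\subseteq\mathbf L_{ik}$, Eq. (6) adds $w_{kj}\gamma^{ik}_B$ to $\gamma^{ij}_{B\cap\mathbf L_j}$. The total is $O(M^32^S)$, as claimed in Theorem 1. Since $S\le\Lambda$, this implies the published bound $O(M^32^\Lambda)$.

### 6.2 Lifted Query Answering

Let $K=M_Q+M_E$. First delete every logvar with $|D'(L)|=1$. Its equality test in Eq. (3) always succeeds, so deleting it only merges coefficients, at cost $O(K^22^S)$.

**Conversions.** A block has at most $3^S$ pairs of nested index sets. Equations (5) and (8) thus cost $O(K^23^S)$.

**Conditioning.** Let $M_A$ be the number of $j\in\mathcal E$ with $A\subseteq\mathbf L_j$. Ignoring zero rows and columns, Eq. (10) costs $O(M_AK^2)$. This includes $O(M_A^3)$ for the Moore–Penrose inverse via a rank factorization. Since $\sum_AM_A\le M_E2^S$, the total is $O(K^2M_E2^S)$.

**Mean.** Let $N_i=|D'(\mathbf L_i)|$. For fixed $i,j,C$, one pass over the observations of $X_j$ computes the averages in Eq. (11), and one pass over the instances of $X_i$ adds them in. The pair $i,j$ therefore costs $O(2^{|\mathbf L_{ij}|}(N_i+N_j))$, which sums to $O(2^S(M_QN_E+M_EN_Q))$. All remaining domains have at least two elements, so $2^{|\mathbf L_{ij}|}\le\min(N_i,N_j)$, and the sum is also $O(N_QN_E)$. This completes the proof of Theorem 2.

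**Comparison with the published bound.** Hartwig et al. [2021] state

$$O\bigl(M_E^2M_Q\,2^{2S}+M_EM_Q^2\,2^{2S}+M_E\,2^{3S}+N_QN_E\bigr).$$

This dominates every term of Eq. (9) except $M_E^32^S$, and it dominates that term too when $M_E\le2^SM_Q$. We do not claim the printed bound for larger $M_E$, and the original algorithm does not attain it in general. Each of its $M_E$ recursion levels forms a Schur complement with quadratically many block products, so it uses $\Theta(M_E^3)$ block products in all. For $S=0$ and $M_Q=1$, the printed bound would mean evaluating $\mathbf u^T\mathbf B^{-1}\mathbf v$ in quadratic time for an arbitrary positive definite matrix $\mathbf B$.

## 7 Example and Comparison

Take Example 1 with $m$ medicines, $p$ patients, zero means, and unit variances and edge weights. Then $w_{12}=1$ and $w_{23}=m$, and Eq. (6) gives

$$\begin{aligned}
\mathbf\Gamma_{11}=\mathbf\Gamma_{12}&=p\,\mathbf P_{\{\mathit{Med}\}}, & \mathbf\Gamma_{22}&=p\,\mathbf P_{\{\mathit{Med}\}}+\mathbf I,\\
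\mathbf\Gamma_{13}&=mp\,\mathbf P_\emptyset, & \mathbf\Gamma_{23}&=mp\,\mathbf P_\emptyset+m\,\mathbf P_{\{\mathit{Pat}\}},\\
\mathbf\Gamma_{33}&=m^2p\,\mathbf P_\emptyset+(m^2+m)\,\mathbf P_{\{\mathit{Pat}\}}.
\end{aligned}$$

Dividing by $\nu_\emptyset=mp$ and $\nu_{\{\mathit{Pat}\}}=m$ yields $\mathbf\Sigma_{33}(a,b)=m+(m+1)[a=b]$.

Now observe all severities and query all effectiveness values. Only the component $A=\emptyset$ couples the two PRVs, and Eq. (10) gives the scalar $g=\mathbf G_\emptyset=p/(mp+m+1)$. Each posterior mean is $g$ times the average severity, and the posterior covariance is $[a=b]-g$.

The table shows what replaces each part of the original argument. It refers to the conference paper, as we consulted the journal version only in abstract.

| Step | Hartwig et al. [2021] | This paper |
|---|---|---|
| Edges | Rectangular Kronecker factors chosen per logvar | One projection $\mathbf P_{\mathbf L_j}$ per child |
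| Construction | Seven cases per logvar, plus a transposition step | Eq. (4) |
| Multiplication | Double sum over bit vectors with three auxiliary functions | Componentwise product |
| Inversion | Block recursion and the Searle–Henderson lemma | Componentwise inverse |

## 8 Conclusion and Outlook

After padding, the arithmetic of a parameterized GBN follows from the fact that averaging twice is the same as averaging once. This gives the lifted joint for arbitrary overlaps and reduces a liftable query to ordinary conditioning on matrices with one row per PRV. A natural next step is evidence in which different PRVs are observed on different sets of instances, which Definition 2 does not cover.
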